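\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega_\varepsilon^n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Random checkerboards on the torus:\\ sharp threshold for geometric control and optimal rates of convergence}
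\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observability of waves from a subset $\omega$ of the torus $\T^d$, $d\ge2$, is tied to the least proportion $\ell^T(\omega)$ of time that a geodesic of length $T$ spends in $\omega$. Let $\om$ be obtained by keeping each of the $n^d$ cells of a regular grid independently with probability $\eps$. Gohier proved that $\ell^T(\om)\to\eps$ in probability for fixed $\eps$. For every fixed $d$ and $T$, we find the exact second term: if $n\eps(1-\eps)/\log n\to\infty$, then $\eps-\ell^T(\om)$ is equivalent in probability to $\sqrt{2K_d(T)\eps(1-\eps)\log n/n}$, with an explicit constant $K_d(T)$. For $\eps\sim\theta\log n/n$, we compute the limit of $\ell^T(\om)/\eps$ and the exact value of $\theta$ at which $\ell^T(\om)$ becomes positive. Finally, we extend the convergence from geodesics to all solutions of the wave equation, uniformly in the frequency and with an error of the same order. This gives an equivalent of the observability constant of $\om$ when $n\eps/\log n\to\infty$.
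\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Fix $d\ge2$ and $T>0$, and consider on $\T^d=\R^d/\Z^d$ the equation
\begin{equation}\label{wave}
\partial_{tt}y-\Delta y=0 .
\end{equation}
The quality of a measurable set of sensors $\omega\subset\T^d$ is measured by
\[
C_T(\omega)=\inf\Big\{\int_0^T\!\!\int_\omega|y|^2\,dx\,dt\ \Big|\ y\text{ solves \eqref{wave}},\ \|(y(0),\partial_ty(0))\|_{L^2\times H^{-1}}=1\Big\},
\]
and one speaks of observability when $C_T(\omega)>0$. High-frequency waves travel along the set $\Gamma$ of unit-speed geodesics. The geometric counterpart of $C_T(\omega)$ is therefore
\[
\ell^T(\omega)=\inf_{\g\in\Gamma}m^T_\g(\omega),\qquad m_\g^T(\omega)=\frac1T\int_0^T\one_\omega(\g(t))\,dt .
\]
For open sets, the Geometric Control Condition $\ell^T(\omega)>0$ implies observability \cite{RT,BLR}. Since $T\mapsto T\ell^T(\omega)$ is superadditive, $\ell^T(\omega)$ tends to $\ell^\infty(\omega):=\sup_T\ell^T(\omega)$ as $T\to\infty$.

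\subsection*{Origin of the model}

Hébrard and Humbert \cite{HH} computed the large-time geometrical quantity of finite unions of squares. Humbert, Privat and Trélat \cite{HPT} chose the squares at random, with a fixed probability $\eps$, and proved on $\T^2$ that $\ell^T$ tends to $\eps$ as the mesh tends to zero. Gohier \cite{G} obtained this law of large numbers in every dimension. Her theorem is our starting point, and it suggests three questions. How far is $\ell^T$ from $\eps$? How small can $\eps$ be before some geodesic escapes detection? Does the convergence hold for the waves themselves?

On the first question, Kolountzakis \cite[Theorem 3 and its proof]{K} showed that in a uniformly random two-colouring of an $n\times n$ board, all segments have discrepancy $O(\sqrt{n\log n})$. For $d=2$ and $\eps=1/2$, this bounds the error by $O(\sqrt{\log n/n})$, with an unspecified constant. The second question is a visibility problem. For rotation-invariant Poissonian obstacles of fixed density, the longest free segment in a large ball is determined to first order by Mu and Sapozhnikov \cite{MS}. On a grid, the arithmetic of the direction will play an essential part.

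The answer to the third question does not follow from \cite{RT,BLR}. A checkerboard is not open, and geodesics which graze the faces of a polyhedral set require a separate analysis; see Burq and Gérard \cite{BG} and Rouveyrol \cite{R}. The closest result that we know is due to Mulherkar \cite{M}, who builds on random weights of Carbery. It bounds from above, with a subpolynomial loss, the mass of a Fourier extension on a random union of balls whose radius is comparable to the wavelength. Here we need two-sided estimates at all wavelengths.

\subsection*{Presentation of the model}

Divide $\T^d$ into $n^d$ closed cubes $c$ of side $1/n$, called cells. Let $(X_c)$ be independent Bernoulli variables of parameter $\eps\in(0,1)$, and let $\om$ be the union of the cells with $X_c=1$. \emph{The parameter $\eps$ may depend on $n$}, whereas $d$ and $T$ are fixed. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. We put
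\[
r_n=\sqrt{\frac{\eps(1-\eps)\log n}{n}},\qquad
\kappa_d=\max_{1\le k\le d}(2d-1-k)\sqrt k,\qquad s_k=\frac T{\sqrt k}\quad(k=1,\dots,d).
\]
For $s>0$, let $W_s=\lfloor s+U\rfloor/s$, where $U$ is uniform on $[0,1]$. Thus $sW_s$ is the number of times that an arc of length $s$ covers a random point of $\R/\Z$. With $\{s\}=s-\lfloor s\rfloor$, we have
\[
\E W_s=1,\qquad \E W_s^2=1+\frac{\{s\}(1-\{s\})}{s^2},\qquad \P(W_s>0)=\min(1,s).
\]

\subsection*{Main results}

\begin{theorem}\label{th1}
Let $d\ge2$ and $T\in(0,\infty]$. Assume that $n\eps(1-\eps)/\log n\to\infty$, as is the case for fixed $\eps\in(0,1)$. Then
\[
\frac{\eps-\ell^T(\om)}{r_n}\longrightarrow\sqrt{2K_d(T)}\quad\text{in probability},
\]
where $K_d(\infty)=d-1$ and, for finite $T$,
\[
K_d(T)=\max\Big\{\frac{\kappa_d}T,\ (d-1)\max_{1\le k\le d}\E W_{s_k}^2\Big\}.
\]
\end{theorem}

\begin{remark}
For $T\le1$, the formula reduces to $K_d(T)=\kappa_d/T$. One finds $\kappa_2=2$, $\kappa_3=3\sqrt2$, $\kappa_4=5\sqrt2$, $\kappa_5=6\sqrt3$, and $\kappa_d\sim2(2d/3)^{3/2}$. The term of index $k$ in $\kappa_d$ comes from geodesics which follow a diagonal of the grid in $k$ coordinates and drift slowly in the others. The second entry in $K_d(T)$ comes from closed geodesics.
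\end{remark}

For $\alpha>0$ and a bounded random variable $W\ge0$, define
\[
\rho(\alpha,W)=\sup_{\mu>0}\frac{1-\E e^{-\mu W}-\alpha}{\mu}.
\]
This number is positive if $\alpha<\P(W>0)$, and zero otherwise.

\begin{theorem}\label{th2}
Let $d\ge2$, $T\in(0,\infty)$ and $\theta_*=\max\{\kappa_d/T,\ d-1\}$. Then
\[
\P\big(\ell^T(\om)>0\big)\longrightarrow
\begin{cases}0&\text{if }\limsup n\eps/\log n<\theta_*,\\ 1&\text{if }\liminf n\eps/\log n>\theta_*.\end{cases}
\]
Moreover, if $n\eps/\log n\to\theta\in(0,\infty)$, then in probability
\begin{equation}\label{profile}
\frac{\ell^T(\om)}{\eps}\longrightarrow\min\Big\{\rho\Big(\frac{\kappa_d}{\theta T},1\Big),\ \min_{1\le k\le d}\rho\Big(\frac{d-1}\theta,W_{s_k}\Big)\Big\}.
\end{equation}
\end{theorem}

The last theorem replaces geodesics by arbitrary waves.

\begin{theorem}\label{th3}
Let $d\ge2$ and $T\in(0,\infty)$. There is $C=C(d,T)$ such that, for all $n\ge2$ and $\eps\in(0,1)$, the following holds with probability at least $1-n^{-2}$. Every solution of \eqref{wave} with data in $L^2\times H^{-1}$ satisfies
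\begin{equation}\label{waveest}
\Big|\int_0^T\!\!\int_{\om}|y|^2-\eps\int_0^T\!\!\int_{\T^d}|y|^2\Big|\le C\Big(r_n+\frac{\log n}n\Big)\|(y(0),\partial_ty(0))\|^2_{L^2\times H^{-1}} .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$ and $T\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $n\eps/\log n\to\infty$, then $C_T(\om)/\eps\to C_T(\T^d)>0$ in probability.
\item[(b)] There is $\theta'=\theta'(d,T)$ such that $C_T(\om)>0$ w.h.p. if $\eps\ge\theta'\log n/n$. If $\limsup n\eps/\log n<\theta_*$, then $C_T(\om)=0$ w.h.p.
\item[(c)] If $n\eps(1-\eps)/\log n\to\infty$, the factor $r_n+\log n/n$ in \eqref{waveest} cannot be replaced by $o(r_n)$.
\end{enumerate}
\end{corollary}

Thus we obtain the exact threshold for the positivity of $\ell^T$, and the threshold for the positivity of $C_T$ up to a constant factor.

\subsection*{A common formulation of Theorems \ref{th1} and \ref{th2}}

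Let $T$ be finite. We may take the cells half-open, as products of intervals $[j/n,(j+1)/n)$. This can only decrease each $m_\g^T$, and it does not change $\ell^T$. Indeed, moving every constant coordinate of a geodesic to the middle of its interval preserves the half-open average, and the new geodesic meets the faces at finitely many times only.

Until the end of Section \ref{secii}, we dilate space and time by $n$. Cells are then unit cubes of $\R^d/n\Z^d$, and a geodesic is a map $\g(t)=x+tv$, with $|v|=1$ and $0\le t\le nT$. Let $t_c(\g)$ be the time it spends in $c$, and let $a_c(\g)=t_c(\g)/T$. Some coordinate moves at speed at least $d^{-1/2}$, so
\[
0\le a_c(\g)\le\frac{\sqrt d\,(T+1)}T,\qquad\frac1n\sum_ca_c(\g)=1 .
\]
For a real family $b=(b_c)$, put $Z(b)=-\frac1{nr_n}\sum_cb_c(X_c-\eps)$, and write $Z_\g=Z(a(\g))$. Then
\[
\frac{\eps-\ell^T(\om)}{r_n}=\sup_{\g\in\Gamma}Z_\g .
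\]

Let $\beta_n=\log n/(nr_n)$. We work under one of the following assumptions:
\[
\text{(D)}\quad n\eps(1-\eps)/\log n\to\infty;\qquad\qquad\text{(S)}\quad n\eps/\log n\to\theta\in(0,\infty).
\]
Then $\beta_n\to\beta$, with $\beta=0$ under (D) and $\beta=\theta^{-1/2}$ under (S). The function $\psi_n(x)=\frac n{\log n}\log\E e^{-\beta_nx(X_c-\eps)}$ vanishes at $0$ together with its derivative, and
\[
\psi_n''(x)=\frac{e^{-\beta_nx}}{(1-\eps+\eps e^{-\beta_nx})^2}\longrightarrow e^{-\beta x}
\]
locally uniformly. Hence $\psi_n(x)=\psi(x)+o(1)x^2$ uniformly on bounded sets, where
\[
\psi(x)=x^2/2\quad\text{under (D)},\qquad\psi(x)=\theta(e^{-\beta x}-1+\beta x)\quad\text{under (S)}.
\]
By independence, as long as $\max_c|b_c|$ and $\frac1n\sum_c|b_c|$ stay bounded, we have uniformly
\begin{equation}\label{laplace}
\frac{\log\E\, n^{Z(b)}}{\log n}=\frac1n\sum_c\psi_n(b_c)=\frac1n\sum_c\psi(b_c)+o(1).
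\end{equation}
In particular $\E\,n^{\lambda Z_\g}=n^{\Psi_\g(\lambda)+o(1)}$ for fixed $\lambda$, where $\Psi_\g(\lambda)=\frac1n\sum_c\psi(\lambda a_c(\g))$. Finally, define
\[
F_s(\lambda)=s\,\psi(\lambda/s),\qquad G_s(\lambda)=\E\,\psi(\lambda W_s),\qquad z(h,\Psi)=\inf_{\lambda>0}\frac{h+\Psi(\lambda)}\lambda,
\]
\[
z_*=\max_{1\le k\le d}\ \max\big\{z(2d-1-k,F_{s_k}),\ z(d-1,G_{s_k})\big\}.
\]
We shall prove, under (D) or (S), that for every $\delta>0$:
\begin{enumerate}
\item[(i)] $\sup_\g Z_\g\ge z_*-\delta$ w.h.p.;
\item[(ii)] $\sup_\g Z_\g\le z_*+\delta$ w.h.p.
\end{enumerate}
Theorems \ref{th1} and \ref{th2} are deduced in Section \ref{concl}. Theorem \ref{th3} and its corollary are proved in Section \ref{secwave}.

\section{Proof of (i)}

We first construct large families of geodesics which share few cells. We say that $\g$ visits $c$ if $t_c(\g)>0$.

\begin{lemma}\label{families}
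Let $(h,\Psi,\sigma)$ be one of the triples
\[
(2d-1-k,\ F_{s_k},\ s_k)\quad(1\le k\le d-1),\qquad\big(d-1,\ G_{s_k},\ \min(1,s_k)\big)\quad(1\le k\le d).
\]
There is a family $\cF$ of $n^{h+o(1)}$ geodesics with the following properties, all uniform over $\cF$. For each $\lambda>0$ we have $\Psi_\g(\lambda)\to\Psi(\lambda)$. Each member visits $(\sigma+o(1))n$ cells. Two distinct members visit $O(n/\log^2n)$ common cells.
\end{lemma}

\begin{proof}
For a triple of the second kind, let $q=(1,\dots,1,0,\dots,0)$, with $k$ ones. Take the geodesics $u\mapsto p+uq$, $0\le u\le ns_k$, where $p\in\{0\}\times\{0,\dots,n-1\}^{d-1}$. They run through disjoint cycles of $n$ cells. Up to $O(1)$ cells, $n\{s_k\}$ cells of a cycle have weight $a_c=(\lfloor s_k\rfloor+1)/s_k$, and the others have weight $\lfloor s_k\rfloor/s_k$. This gives all the assertions.

For a triple of the first kind, let $H=\lceil\log^2n\rceil$. Consider the segments
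\[
u\longmapsto\big(p+u(1,\dots,1),\ y+ub\big)\in\R^k\times\R^{d-k},\qquad0\le u\le\frac{nT}{\sqrt{k+|b|^2}},
\]
where
\[
p\in\{0\}\times\{0,\dots,n-1\}^{k-1},\quad y\in\big(H\Z\cap[0,n/2]\big)^{d-k},\quad nb\in\big((3+H\Z)\cap[0,n/H]\big)^{d-k}.
\]
There are $n^{k-1+2(d-k)+o(1)}=n^{h+o(1)}$ of them. For large $n$, their last $d-k$ coordinates remain in $[0,n)$.

Suppose that the segments $(p,y,b)$ and $(p',y',b')$ are in the same cell of the torus at parameters $u$ and $u'$. The first $k$ coordinates give $p=p'$ and $\lfloor u'\rfloor=\lfloor u\rfloor+jn$ for an integer $|j|\le T$. The last ones then give
\[
|y-y'-jnb'+u(b-b')|_\infty<2 .
\]
If $b\ne b'$, this confines $u$, for each $j$, to an interval of length $4n/H$. There are then $O(n/H)$ common cells. If $b=b'$, the coordinates of $y-y'-jnb'$ are integers congruent to $-3j$ modulo $H$, which forces $j=0$ and $y=y'$ for large $n$. So distinct members with the same $b$ share no cell, and a single member occupies disjoint sets of cells on different intervals $[i,i+1)$, $i\in\Z$.

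The last coordinates cross $O(n/H)$ integers. Each member therefore visits $(s_k+o(1))n$ cells of weight $\sqrt{k+|b|^2}/T=1/s_k+o(1)$, and $O(n/H)$ other cells.
\end{proof}

The next lemma uses the classical second moment method with an exponential change of measure.

\begin{lemma}\label{second}
For each of these families and each $\delta>0$, we have $\max_{\g\in\cF}Z_\g\ge z(h,\Psi)-\delta$ w.h.p. Under {\rm(S)}, if $\theta\sigma<h$, then w.h.p. some member of $\cF$ visits no cell of $\om$.
\end{lemma}

\begin{proof}
The function $I(\lambda)=\lambda\Psi'(\lambda)-\Psi(\lambda)$ is continuous and increasing on $[0,\infty)$, and $I(0)=0$. Fix $\lambda,\eta>0$ with $I(\lambda)+\lambda\eta<h$, and put
\[
R_\g=\frac{n^{\lambda Z_\g}}{\E\,n^{\lambda Z_\g}},\qquad A_\g=\{|Z_\g-\Psi'(\lambda)|\le\eta\},\qquad S=\sum_{\g\in\cF}R_\g\one_{A_\g}.
\]
For $|t|<\lambda$ we have $\E(R_\g n^{tZ_\g})=n^{\Psi(\lambda+t)-\Psi(\lambda)+o(1)}$. Markov's inequality for the probability $R_\g\,d\P$, with a small fixed $t$ of either sign, shows that $\E(R_\g\one_{A_\g})\to1$ uniformly. Hence $\E S\sim\#\cF$.

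Let $\g\ne\g'$. In the expression of $\log\E(R_\g R_{\g'})$ given by the first equality of \eqref{laplace}, only the common cells contribute, each by $O(\log n/n)$. Thus $\E(R_\g R_{\g'})=1+o(1)$. On $A_\g$ we have $R_\g\le n^{I(\lambda)+\lambda\eta+o(1)}$. Consequently,
\[
\E S^2\le(1+o(1))(\#\cF)^2+\#\cF\cdot n^{I(\lambda)+\lambda\eta+o(1)}=(1+o(1))(\E S)^2 .
\]
So w.h.p. $S>0$, and then $\max_\cF Z_\g\ge\Psi'(\lambda)-\eta$.

If $I(\lambda_0)=h$ for some $\lambda_0$, then $\Psi'(\lambda_0)=(h+\Psi(\lambda_0))/\lambda_0\ge z(h,\Psi)$, and we take $\lambda$ slightly below $\lambda_0$. Otherwise $I<h$ everywhere. We then take $\lambda$ large and use $\Psi'(\lambda)\ge\Psi(\lambda)/\lambda\ge z(h,\Psi)-h/\lambda$. With $\eta$ small, the first assertion follows.

For the second, let $R_\g$ instead be the indicator that $X_c=0$ for all cells visited by $\g$, divided by its expectation. Then $\E R_\g^2=n^{\theta\sigma+o(1)}=o(\#\cF)$, and $\E(R_\g R_{\g'})=(1-\eps)^{-O(n/\log^2n)}=1+o(1)$ for $\g\ne\g'$. Again $\sum_\g R_\g>0$ w.h.p.
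\end{proof}

\begin{proof}[Proof of {\rm(i)}]
Lemma \ref{second} covers every term of $z_*$ except $z(d-1,F_{s_d})$. This term is at most $z(d-1,G_{s_d})$. Indeed, $F_s=G_s$ for $s\le1$, and convexity gives $F_s\le\psi\le G_s$ for $s\ge1$.
\end{proof}

\section{Outline of the proof of (ii)}

\subsection{Sketch of the proof}

A set of geodesics contributes to $\sup Z_\g$ through its size and through the variances of its members. The proof compares these two quantities in three steps.
\begin{enumerate}
\item A set of geodesics with $n^{j}$ directions, counted at resolution $1/n$, behaves like a set of at most $n^{d-1+j}$ geodesics.
\item Suppose that a direction satisfies exactly $k-1$ independent integer relations of bounded size, up to an error $O(1/n)$. There are $O(n^{d-k})$ such directions. If the geodesic never returns to a cell, then $\sum_ct_c^2$ is at most about $\sqrt k\,nT$. Thus no resonance does better than the diagonals of Lemma \ref{families}.
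\item A geodesic which does return to a cell is nearly closed. There are $O(1)$ possible directions, and they are treated directly.
\end{enumerate}

\subsection{Comparison with earlier proofs}

Reducing to polynomially many geodesics and then using an exponential inequality is the strategy of \cite{K,HPT,G}. In \cite{G}, a class consists of the geodesics that cross the same sequence of cells. The degree of the polynomial is irrelevant for a law of large numbers, but it enters the constant $K_d(T)$. We therefore use coarser classes, whose members may differ during a small proportion of the time. Steps 2 and 3 replace the bound of $t_c$ by the diameter of a cell.

\section{Preliminaries}

The first lemma allows us to round affine functions, including those which stay very close to a face of the grid.

\begin{lemma}\label{round}
Let $\varphi:[0,1]^p\to\R$ be affine and let $Q\ge1$ be an integer. There is an affine function $\tilde\varphi$ whose coefficients belong to $Q^{-1}\Z$ and are within $C_p$ of those of $\varphi$, such that $\lfloor\varphi\rfloor=\lfloor\tilde\varphi\rfloor$ outside a set of measure at most $C_p/Q$.
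\end{lemma}

\begin{proof}
Suppose first that the oscillation of $\varphi$ is less than $1/2$. If an integer $m$ is interior to its range, multiply $\varphi-m$ by the positive factor which makes the oscillation $1/2$. Otherwise $\lfloor\varphi\rfloor$ equals a constant $m$ almost everywhere, and we replace $\varphi(u)$ by $m+u_1/2$. In both cases $\lfloor\varphi\rfloor$ is unchanged almost everywhere, and $\varphi$ moves by at most $1$.

We may thus assume that some partial derivative has modulus at least $1/(2p)$. Integrating first in that variable, we see that $\{\operatorname{dist}(\varphi,\Z)\le\eta\}$ has measure at most $C_p\eta$. Rounding the coefficients moves $\varphi$ by at most $\eta=(p+1)/Q$.
\end{proof}

The second lemma is a convexity bound of the type used in Bennett's inequality.

\begin{lemma}\label{jensen}
If $\frac1n\sum_ca_c(\g)^2\le1/s$, then $\Psi_\g(\lambda)\le F_s(\lambda)$ for every $\lambda>0$.
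\end{lemma}

\begin{proof}
Since $\psi''$ is positive and nonincreasing, $a\mapsto\psi(\lambda a)/a=\int_0^\lambda\psi'(ua)\,du$ is increasing and concave. Apply Jensen's inequality to this function, with the probability weights $a_c/n$.
\end{proof}

The third is a finite form of Weyl's criterion.

\begin{lemma}\label{weyl}
For each $\eta>0$ there is $N\ge1$ with the following property. Let $p\le d$, and let $\mu$ be a probability measure on $\T^p$ with $|\hat\mu(q)|\le1/N$ for all $q\in\Z^p$, $0<|q|\le N$. Then $\mu(B)\le|B|+\eta$ for every product of intervals $B\subset[0,1)^p$.
\end{lemma}

\begin{proof}
There is a finite list of boxes such that each $B$ lies in one of them, of volume at most $|B|+\eta/3$. Majorize the indicator of each box of the list by a trigonometric polynomial whose mean exceeds its volume by at most $\eta/3$. For large $N$, the nonconstant terms of each polynomial have total $\mu$-integral at most $\eta/3$.
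\end{proof}

\section{Proof of (ii)}\label{secii}

Let $d-1\le h\le2d-2$. We say that a deterministic set $\Gamma'\subset\Gamma$, depending on $n$, has \emph{exponent at most $h$} if its directions can be covered by $O(n^{h-d+1})$ balls of radius $1/n$.

\subsection{Number of classes}

\begin{lemma}\label{classes}
Let $\Gamma'$ have exponent at most $h$. For each integer $Q\ge1$, it can be partitioned into at most $CQ^{2d+1}n^h$ classes, in such a way that
\begin{equation}\label{close}
\frac1n\sum_c|a_c(\g)-a_c(\g')|\le\frac CQ
\end{equation}
for $\g,\g'$ in the same class. The constant $C$ is independent of $n$ and $Q$.
\end{lemma}

\begin{proof}
Parametrize $\g$ by $u\mapsto x+unTv$, $u\in[0,1]$. Then $(a_c/n)_c$ is the law of the cell occupied at a uniform parameter $u$. Choose $i$ with $|v_i|\ge d^{-1/2}$. Sliding the segment along its line by at most $\sqrt d/(TQ)$ in the parameter $u$, we obtain $x_i\in(n/Q)\Z$. Reduce $x$ to $[0,n)^d$, and apply Lemma \ref{round} to each coordinate. These operations change the law of the cell by $O(1/Q)$ in $\ell^1$. We put two geodesics in the same class when they lead to the same affine map, so that \eqref{close} holds.

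For the initial point of this map, there are $O(Q^2)$ choices of the $i$-th coordinate and $O(nQ)$ choices of each other coordinate. Its derivative lies in $Q^{-1}\Z^d$, within $O(1)$ of $nTv$, which leaves $O(Q^dn^{h-d+1})$ choices.
\end{proof}

\subsection{Geodesics from the same class}

\begin{proposition}\label{maximal}
Let $\Gamma'$ have exponent at most $h$. Assume that, for each $\lambda>0$, we have $\Psi_\g(\lambda)\le\Psi(\lambda)+o(1)$ uniformly on $\Gamma'$, where $\Psi\ge0$. Then, for each $\delta>0$, we have $\sup_{\Gamma'}Z_\g\le z(h,\Psi)+3\delta$ w.h.p.
\end{proposition}

\begin{proof}
Apply Lemma \ref{classes} with $Q=n^2$, and choose one geodesic in each class. We obtain a set $\mathcal N\subset\Gamma'$ of cardinality $O(n^{6d})$. Since $r_n\ge1/n$ for large $n$, we have deterministically $\sup_{\Gamma'}Z_\g\le\max_{\mathcal N}Z_\g+O(1/n)$.

Apply the lemma again with a fixed $Q$, and let $\g^*\in\Gamma'$ be a chosen representative of the new class of $\g$. Put $t=(6d+2)/\delta$. Since $\psi(x)=O(|x|)$ on bounded sets, \eqref{laplace} and \eqref{close} give
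\[
\P(Z_\g-Z_{\g^*}>\delta)\le n^{-t\delta+C_t/Q+o(1)},
\]
with $C_t$ independent of $Q$. Choose $Q\ge C_t$. The bound is then at most $n^{-6d-1+o(1)}$, so w.h.p. $Z_\g\le Z_{\g^*}+\delta$ for all $\g\in\mathcal N$.

Finally, choose $\lambda>0$ with $(h+\Psi(\lambda))/\lambda\le z(h,\Psi)+\delta/2$. Markov's inequality gives
\[
\P\big(Z_{\g^*}>z(h,\Psi)+\delta\big)\le n^{-h-\lambda\delta/2+o(1)},
\]
and there are only $O(n^h)$ representatives $\g^*$.
\end{proof}

\subsection{Geodesics which do not return}

A geodesic \emph{returns} if its lift to $\R^d$ meets two distinct cells congruent modulo $n\Z^d$.

\begin{proposition}\label{open}
Fix $\eta>0$. For large $n$, the geodesics which do not return can be divided into sets $\Gamma_1,\dots,\Gamma_d$ such that $\Gamma_k$ has exponent at most $2d-1-k$ and
\[
\frac1n\sum_ca_c(\g)^2\le\frac{\sqrt k+2\sqrt d\,\eta}{T}\qquad\text{for all }\g\in\Gamma_k .
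\]
\end{proposition}

\begin{proof}
Take $N$ from Lemma \ref{weyl}. For a unit vector $v$, let
\[
E(v)=\operatorname{span}\big\{q\in\Z^d\ \big|\ |q|\le N,\ |q\cdot v|\le N/(nT)\big\}.
\]
Let $\Gamma_k$ consist of the geodesics which do not return and satisfy $\dim E(v)=k-1$. The spanning vectors belong to a fixed finite set. There are thus finitely many possible spaces $E(v)$, and the orthogonal projection of $v$ on $E(v)$ is $O_N(1/n)$.

Choose $i_0$ with $|v_{i_0}|=|v|_\infty\ge d^{-1/2}$. For large $n$, the basis vector $e_{i_0}$ cannot belong to $E(v)$. In particular $k\le d$. Moreover, $v$ is within $O_N(1/n)$ of the unit sphere of $E(v)^\perp$, which has dimension $d-k$. This proves the assertion on the exponent.

Completing a basis, we find $J\subset\{1,\dots,d\}$ with $i_0\in J$ and $\R^d=E(v)\oplus\R^J$. Write $v_J=(v_i)_{i\in J}$. Exactly $k-1$ indices lie outside $J$, so
\begin{equation}\label{vJ}
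1\le|v_J|^2+(k-1)v_{i_0}^2\le k|v_J|^2 .
\end{equation}
Let $\mu$ be the law of $x_J+tv_J$ modulo $\Z^J$, for $t$ uniform on $[0,nT]$. A nonzero $q\in\Z^J$ with $|q|\le N$ is not in $E(v)$. Hence $|\hat\mu(q)|\le(\pi nT|q\cdot v|)^{-1}\le1/N$, and Lemma \ref{weyl} applies to $\mu$.

The sum $\sum_ct_c^2$ is the measure of the set of pairs of times at which $\g$ occupies the same cell. Since $\g$ does not return, for such a pair $(t,t+u)$ with $u\ge0$ we have $u\le\sqrt d$ and
\[
\lfloor x_i+tv_i\rfloor=\lfloor x_i+tv_i+uv_i\rfloor\qquad(i\in J).
\]
For fixed $u$, these equalities place $x_J+tv_J$ modulo $\Z^J$ in a box of volume $\prod_{i\in J}(1-u|v_i|)_+$. By Lemma \ref{cube} of the appendix and \eqref{vJ},
\[
\sum_ct_c^2\le2nT\int_0^{\sqrt d}\Big(\prod_{i\in J}(1-u|v_i|)_++\eta\Big)du\le nT\Big(\frac1{|v_J|}+2\sqrt d\,\eta\Big)\le nT\big(\sqrt k+2\sqrt d\,\eta\big).\qedhere
\]
\end{proof}

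\subsection{Geodesics which return}

\begin{proposition}\label{closed}
For large $n$, the geodesics which return are covered by a fixed finite number of sets of exponent at most $d-1$. For each of these sets there is $k\in\{1,\dots,d\}$ such that, for every $\lambda>0$, we have $\Psi_\g(\lambda)\le G_{s_k}(\lambda)+o(1)$ uniformly on the set.
\end{proposition}

\begin{proof}
If the lift meets two distinct congruent cells at times differing by $t>0$, then $|tv-nq'|\le\sqrt d$ for some $q'\in\Z^d\setminus\{0\}$. It follows that
\begin{equation}\label{return}
\big|t-n|q'|\big|\le\sqrt d,\qquad\Big|v-\frac{q'}{|q'|}\Big|\le\frac{2\sqrt d}n .
\end{equation}
In particular $|q'|\le T+\sqrt d/n$, and so $|q'|\le T$ for large $n$. For each primitive $q\in\Z^d$ with $|q|\le T$, let $\Gamma(q)$ be the set of geodesics whose direction is within $2\sqrt d/n$ of $q/|q|$. These sets cover the returning geodesics, have exponent at most $d-1$, and are disjoint for large $n$. Let $\g\in\Gamma(q)$.

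Suppose that $|q|_\infty=1$, and write $|q|=\sqrt k$. Choose $i$ with $|q_i|=1$. The $i$-th coordinate of $\g$ covers an interval of length $ns$, where $s=T|v_i|=s_k+o(1)$. For $j\in\Z/n\Z$, let $\bar a_j$ be the sum of the $a_c$ over the cells in the slab $j\le x_i<j+1$. Up to $O(1)$ slabs, $n\{s\}$ of the $\bar a_j$ equal $(\lfloor s\rfloor+1)/s$ and the others equal $\lfloor s\rfloor/s$. All of them are bounded. The convex function $\psi$ vanishes at $0$, so it is superadditive on $[0,\infty)$. As $G_s(\lambda)$ is continuous in $s$,
\[
\Psi_\g(\lambda)\le\frac1n\sum_j\psi(\lambda\bar a_j)=G_s(\lambda)+o(1)=G_{s_k}(\lambda)+o(1).
\]

Suppose now that $|q|_\infty\ge2$. By disjointness, any $q'$ arising in \eqref{return} is a positive multiple of $q$. Passages through a given cell are therefore at least $n|q|-\sqrt d$ apart. Their number is at most $1+T/|q|+o(1)\le2T/|q|+o(1)$, and each lasts at most $1/|v|_\infty\le|q|/2+o(1)$. Hence $a_c\le1+o(1)$ for all $c$. Lemma \ref{jensen} and Jensen's inequality give $\Psi_\g(\lambda)\le\psi(\lambda)+o(1)\le G_{s_1}(\lambda)+o(1)$.
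\end{proof}

\subsection{Conclusion}\label{concl}

\begin{proof}[Proof of {\rm(ii)}]
A change of variable gives $z(h,F_s)=z(h/s,\psi)$. The function $z(\cdot,\psi)$ is nondecreasing and concave, hence continuous, on $(0,\infty)$. By Propositions \ref{maximal} and \ref{open} and Lemma \ref{jensen}, w.h.p.
\[
\sup_{\Gamma_k}Z_\g\le z\big((2d-1-k)(\sqrt k+2\sqrt d\,\eta)/T,\ \psi\big)+\delta/2 .
\]
For small $\eta$, this is at most $z_*+\delta$. Propositions \ref{maximal} and \ref{closed} give the bound $z_*+\delta$ for the returning geodesics.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Under (D), we have $z(h,F_s)=\sqrt{2h/s}$ and $z(h,G_s)=\sqrt{2h\,\E W_s^2}$. So $z_*=\sqrt{2K_d(T)}$, and (i) and (ii) settle the case of finite $T$.

For $T=\infty$, the upper bound on $(\eps-\ell^\infty)/r_n$ follows from $\ell^\infty\ge\ell^{T'}$, since $K_d(T')\to d-1$ as $T'\to\infty$. Conversely, $\ell^\infty$ is at most the average over any closed geodesic parallel to $e_1$. Lemma \ref{second}, for the second family with $T=k=1$, gives the lower bound $\sqrt{2(d-1)}$.
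\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Assume (S). Since $r_n/\eps\to\beta$, (i) and (ii) give $\ell^T(\om)/\eps\to1-\beta z_*$. The substitutions $\mu=\beta\lambda/s$ and $\mu=\beta\lambda$ yield respectively
\[
1-\beta z(h,F_s)=\rho\Big(\frac h{\theta s},1\Big),\qquad1-\beta z(h,G_s)=\rho\Big(\frac h\theta,W_s\Big).
\]
This proves \eqref{profile}. Because $(d-1)\sqrt k\le\kappa_d$ for $k\le d$, the limit is positive exactly when $\theta>\theta_*$. In that case $\ell^T(\om)>0$ w.h.p.

If $\theta<\theta_*$, then $\theta<d-1$, or $\theta s_k<2d-1-k$ for some $k$. In either case one of the triples of Lemma \ref{families} satisfies $\theta\sigma<h$ (for $k=d$, use the second kind). By Lemma \ref{second}, $\ell^T(\om)=0$ w.h.p. Finally, $\P(\ell^T(\om)>0)$ is nondecreasing in $\eps$, which gives the statements with $\liminf$ and $\limsup$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{secwave}

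We return to the unit torus. Constants depend only on $d$ and $T$, and we may assume $n$ large. Put
\[
\bar r_n=r_n+\frac{\log n}n,\qquad f=\one_{\om}-\eps=\sum_c(X_c-\eps)\one_c,\qquad\cE(y)=\int_0^T\!\!\int_{\T^d}f|y|^2 .
\]
Note that $|f|\le1$. A solution of \eqref{wave} has the form
\[
y=a+bt+\sum_{\pm}\ \sum_{\xi\in2\pi\Z^d\setminus\{0\}}y_\xi^\pm\,e^{i(\xi\cdot x\pm t|\xi|)} .
\]
We set $\|y\|_*^2=|a|^2+|b|^2+\sum|y^\pm_\xi|^2$. This norm is equivalent to the norm of the data in $L^2\times H^{-1}$. It suffices to prove $|\cE(y)|\le C\bar r_n\|y\|_*^2$ for finite sums.

As in the random sampling of band-limited functions \cite{BaG}, the probabilistic tool is the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. It states that independent centred Hermitian $N\times N$ matrices $Y_c$, with $\|Y_c\|\le R$ and $\|\sum\E Y_c^2\|\le V$, satisfy
\[
\P\Big(\Big\|\sum_cY_c\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).
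\]

\begin{lemma}\label{matrix}
Let $M\ge1$, and let $A_c$ be deterministic Hermitian matrices of size at most $n^M$, with $0\le A_c\le M/n$ and $\sum_cA_c\le M$. Then $\|\sum_c(X_c-\eps)A_c\|\le C_M\bar r_n$ with probability at least $1-n^{-M}$.
\end{lemma}

\begin{proof}
We have $\sum A_c^2\le M^2/n$. Take $R=M/n$, $V=\eps(1-\eps)M^2/n$ and $t=C_M\bar r_n$ with $C_M$ large.
\end{proof}

This lemma handles frequencies of polynomial size. We shall reduce all higher frequencies to polynomially many problems of polynomial dimension.

\subsection{Low frequencies}

\begin{lemma}\label{low}
With probability at least $1-n^{-3}$, we have $|\cE(y)|\le C\bar r_n\|y\|_*^2$ for all solutions whose frequencies satisfy $|\xi|\le2n^{20}$, the term $a+bt$ being allowed.
\end{lemma}

\begin{proof}
On this space, define $A_c$ by $\langle A_cy,y\rangle_*=\int_0^T\int_c|y|^2$. Then $\sum A_c\le C$, and by Lemma \ref{matrix} we need only show that $A_c\le C/n$. The term $a+bt$ contributes $O(n^{-d})\|y\|_*^2$. Split the rest into $4d$ pieces, according to the sign $\pm$, an index $j$ with $|\xi_j|=|\xi|_\infty$, and the sign of $\xi_j$.

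Consider one piece $u$, and write $x'$, $\xi'$ for the coordinates other than the $j$-th. For fixed $\xi'$, the time frequencies of $u$ are $2\pi/\sqrt d$-separated, because $|\xi_j|/|\xi|\ge d^{-1/2}$. For frequencies $\nu_l$ with this separation, Ingham's upper inequality \cite{I} reads $\int_0^T|\sum\alpha_le^{i\nu_lt}|^2dt\le C\sum|\alpha_l|^2$. With Parseval's identity in $x'$, it gives $\int_0^T\int|u|^2dx'dt\le C\|u\|_*^2$ for each $x_j$. Now integrate $x_j$ over an interval of length $1/n$.
\end{proof}

\subsection{Localization in frequency}

For $p\in\{1,d\}$, fix a real $\chi\in C_c^\infty((-\frac12,\frac12)^p)$ with $\int\chi^2=1$. Let $\phi=(2\pi)^{-p}|\hat\chi|^2$, which is an even Schwartz probability density, and let $\phi_\Lambda=\Lambda^p\phi(\Lambda\,\cdot)$. For a finite sum $u(z)=\sum_\nu\alpha_\nu e^{i\nu\cdot z}$ on $\R^p$, put $u_\zeta(z)=\sum_\nu\chi(\nu/\Lambda-\zeta)\alpha_\nu e^{i\nu\cdot z}$. The Fourier transform of $\phi$ is the autocorrelation of $\chi$, so expanding the square gives
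\begin{equation}\label{loc}
\int_{\R^p}|u_\zeta|^2\,d\zeta=\phi_\Lambda*|u|^2 .
\end{equation}
Applied to a solution $y$ with $a=b=0$, in the variable $t$ or in the variable $x$, this operation produces solutions $y_\zeta$ with $\int\|y_\zeta\|_*^2\,d\zeta=\|y\|_*^2$.

We call \emph{beam} a solution $\sum y_\xi e^{i(\xi\cdot x-t|\xi|)}$ for which there are $\tau\ge n^{20}$ and a unit vector $v$, with $\tau v\in2\pi\Z^d$, such that all the frequencies satisfy
\begin{equation}\label{beam}
\xi=\tau v+\sqrt\tau\,\eta,\qquad|\eta|\le\sqrt d\,n^3 .
\end{equation}

\begin{lemma}\label{reduce}
If $|\cE(y)|\le C\bar r_n\|y\|_*^2$ for the solutions of Lemma \ref{low} and for all beams, then the same holds for all solutions, with a larger constant.
\end{lemma}

\begin{proof}
Write $y=y^0+y^1+y^2$, where $y^0=a+bt$ and $y^1$ contains the frequencies $0<|\xi|\le n$. Integration by parts gives $\|\int_0^T\overline{y^0}y^2\,dt\|_{L^2}\le C\|y\|_*^2/n$. Therefore
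\[
\cE(y)=\cE(y^0+y^1)-\cE(y^1)+\cE(y^1+y^2)+O(\|y\|_*^2/n),
\]
and we may assume that $a=b=0$.

Use \eqref{loc} in time, with $\Lambda=n$. We have $\|\phi_n*\one_{[0,T]}-\one_{[0,T]}\|_{L^1}\le C/n$ and $\sup_t\|y(t)\|_{L^2}^2\le2\|y\|_*^2$. Hence
\begin{equation}\label{split}
\cE(y)=\int\cE(y_\zeta)\,d\zeta+O(\|y\|_*^2/n).
\end{equation}
The time frequencies of $y_\zeta$ lie in an interval of length $n$. If $y_\zeta$ is not covered by Lemma \ref{low}, they all have the same sign. Up to complex conjugation, we are reduced to $y=\sum y_\xi e^{i(\xi\cdot x-t|\xi|)}$, with $\tau_0\le|\xi|\le\tau_0+n$ and $\tau_0\ge n^{20}$.

Such a wave cannot concentrate very near a hyperplane. This is an elementary case of the non-concentration estimates of \cite{BZ}, of the kind used in \cite{BG,R}. Indeed, for fixed $\xi'$, the number $\xi_j^2$ lies in an interval of length at most $3n\tau_0$, so $\xi_j$ takes at most $C\sqrt{n\tau_0}$ values. By Parseval's identity and the Cauchy--Schwarz inequality,
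\begin{equation}\label{trace}
\int|y(t,x)|^2dx'\le C\sqrt{n\tau_0}\,\|y\|_*^2\qquad\text{for all }j,\ t,\ x_j .
\end{equation}
Now use \eqref{loc} in space, with $\Lambda=n^3\sqrt{\tau_0}$. Since $f$ is constant on each cell,
\[
|\phi_\Lambda*f-f|(x)\le C\sum_{j=1}^d\big(1+\Lambda\operatorname{dist}(x_j,n^{-1}\Z)\big)^{-2}.
\]
The $j$-th term has integral at most $2n/\Lambda$ in $x_j$. By \eqref{trace}, replacing $f$ by $\phi_\Lambda*f$ changes $\cE(y)$ by $O(n^{-3/2})\|y\|_*^2$. So \eqref{split} holds again. Each new nonzero piece has its frequencies in a cube of side $\Lambda$. Taking one of them as $\tau v$, we see that it is a beam.
\end{proof}

\subsection{Beams}

Let $L=n^4$ and $B=[-L/2,L/2]^d$. Let $\mathcal H\subset L^2(B)$ be spanned by the $e^{i\eta\cdot z}$ with $\eta\in\frac{2\pi}L\Z^d$ and $|\eta|\le L$, so that $\dim\mathcal H\le CL^{2d}$. Put $P_v(\eta)=\frac12(|\eta|^2-(v\cdot\eta)^2)$ and $D=-i\nabla_z$. For $x\in[0,1)^d$, $|v|=1$ and $\tau\ge n^{20}$, define a quadratic form on $\mathcal H$ by
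\[
\cE_{x,v,\tau}(g)=\int_0^T\!\!\int_Bf\Big(x+tv+\frac z{\sqrt\tau}\Big)\big|e^{-itP_v(D)}g(z)\big|^2dz\,dt ,
\]
where the evolution is taken with periodic boundary conditions.

\begin{lemma}\label{model}
For each beam $y$, there are $g_x\in\mathcal H$ such that
\[
\int_{\T^d}\|g_x\|^2dx\le\|y\|_*^2,\qquad\cE(y)=\int_{\T^d}\cE_{x,v,\tau}(g_x)\,dx+O(\|y\|_*^2/n).
\]
\end{lemma}

\begin{proof}
Normalize $\|y\|_*=1$. With the notation \eqref{beam}, Taylor's formula gives
\[
|\xi|=\tau+\sqrt\tau\,v\cdot\eta+P_v(\eta)+O(|\eta|^3/\sqrt\tau),
\]
and the remainder is $O(1/n)$. Let $w(t,z)=\sum_\xi y_\xi e^{i(\eta\cdot z-tP_v(\eta))}$, which solves $(\partial_t+iP_v(D))w=0$. The function $x\mapsto w(t,\sqrt\tau x+z)$ is $\Z^d$-periodic. Uniformly for $t\in[0,T]$,
\[
y(t,x)=e^{i\tau(v\cdot x-t)}\,w\big(t,\sqrt\tau(x-tv)\big)+O(1/n)\quad\text{in }L^2(\T^d).
\]
Set $w_x(t,z)=L^{-d/2}\chi(z/L)\,w(t,\sqrt\tau x+z)$. Translating $x$ by $z/\sqrt\tau$ and using $\int\chi^2=1$, we obtain
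\begin{equation}\label{tubes}
\cE(y)=\int_{\T^d}\int_0^T\!\!\int_Bf\Big(x+tv+\frac z{\sqrt\tau}\Big)|w_x(t,z)|^2\,dz\,dt\,dx+O(1/n).
\end{equation}
Parseval's identity in $x$ and Leibniz's rule give, in the norm of $L^2(\T^d\times B)$ and for every $t$,
\[
\|w_x(t)\|=1,\qquad\|\nabla_zw_x(t)\|\le Cn^3,\qquad\|(\partial_t+iP_v(D))w_x(t)\|\le Cn^3/L=C/n .
\]
Since $w_x$ vanishes near $\partial B$, it may be regarded as a smooth periodic function of $z$. Let $g_x$ be the orthogonal projection of $w_x(0)$ on $\mathcal H$. The gradient bound gives $\|w_x(0)-g_x\|\le Cn^3/L$ in the same norm. By Duhamel's formula, $\|w_x(t)-e^{-itP_v(D)}g_x\|\le C/n$ for $t\in[0,T]$. Inserting this in \eqref{tubes} proves the lemma.
\end{proof}

\begin{lemma}\label{uniform}
With probability at least $1-n^{-3}$, we have $|\cE_{x,v,\tau}(g)|\le C\bar r_n\|g\|^2$ for all $x$, $v$, $\tau\ge n^{20}$ and $g\in\mathcal H$.
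\end{lemma}

\begin{proof}
First fix $(x,v,\tau)$, and let $A_c$ be the operator of the form obtained by replacing $f$ with $\one_c$. The evolution is unitary, so $\sum_cA_c=T\,\mathrm{Id}$. For $z\in B$ we have $|z|/\sqrt\tau\le1/n$. Only the times at which $x+tv$ is within $1/n$ of $c$ contribute to $A_c$, and these form a set of measure $O(1/n)$. Thus $0\le A_c\le C/n$, and Lemma \ref{matrix} applies with any sufficiently large fixed $M$.

Next, let $Q=nL^{2d}$. Identify $[0,T]\times B$ affinely with $[0,1]^{d+1}$, and apply Lemma \ref{round} to the $d$ coordinates of $(t,z)\mapsto n(x+tv+z/\sqrt\tau)$. Their coefficients are $O(n)$, whatever the value of $\tau$. Also round $v$ to $Q^{-1}\Z^d$. Grouping the triples $(x,v,\tau)$ which have the same roundings, we obtain at most $n^{M_0}$ classes, where $M_0$ depends only on $d$ and $T$. These classes do not depend on the $X_c$.

Consider two triples in one class. The functions $f(x+tv+z/\sqrt\tau)$ agree outside a subset of $[0,T]\times B$ of measure $CL^d/Q$. The propagators differ on $\mathcal H$ by $O(L^2/Q)$ in operator norm. Every $g\in\mathcal H$ satisfies $\|g\|_\infty^2\le L^{-d}(\dim\mathcal H)\|g\|^2\le CL^d\|g\|^2$, and the evolution preserves $\mathcal H$. The two forms therefore differ in norm by $O(L^{2d}/Q)=O(1/n)$. It remains to apply Lemma \ref{matrix}, with $M\ge M_0+3$, to one triple in each class.
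\end{proof}

\subsection{Conclusion}

Lemmas \ref{model} and \ref{uniform} give $|\cE(y)|\le C\bar r_n\|y\|_*^2$ for all beams. By Lemmas \ref{low} and \ref{reduce}, this bound holds for all solutions with probability at least $1-2n^{-3}\ge1-n^{-2}$. Theorem \ref{th3} is proved.

\begin{proof}[Proof of Corollary \ref{cor}]
The form $\int_0^T\int_{\T^d}|y|^2$ is an orthogonal sum of positive definite $2\times2$ blocks indexed by $\xi$, and these tend to $T\,\mathrm{Id}$ as $|\xi|\to\infty$. So $C_T(\T^d)>0$. Theorem \ref{th3} gives $|C_T(\om)-\eps C_T(\T^d)|\le C\bar r_n$ w.h.p., and
\[
\frac{\bar r_n}\eps\le\Big(\frac{\log n}{n\eps}\Big)^{1/2}+\frac{\log n}{n\eps}.
\]
This proves (a) and the first half of (b).

For the rest, we use the usual concentration of waves on a geodesic. Fix the checkerboard and a geodesic $\g(t)=x_0+tv$ which meets the faces at finitely many times of $[0,T]$. Recall that such geodesics suffice to compute $\ell^T$. Take a trigonometric polynomial $g$ with $\|g\|_{L^2}=1$, and $\xi_l\in2\pi\Z^d$ with $|\xi_l|\to\infty$ and $\xi_l/|\xi_l|\to v$. Since $|\xi_l+\xi|-|\xi_l|\to v\cdot\xi$ for each $\xi$, the solutions $y_l=e^{-it\sqrt{-\Delta}}(e^{i\xi_l\cdot x}g)$ satisfy $|y_l(t,x)|^2\to|g(x-tv)|^2$ uniformly on $[0,T]\times\T^d$. Letting $|g|^2$ run through the Fejér kernels centred at $x_0$, and then taking the infimum over $\g$, we find
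\[
\inf\Big\{\int_0^T\!\!\int_{\om}|y|^2\ \Big|\ \|y\|_*=1,\ \|y(t)\|_{L^2}=1\text{ for all }t\Big\}\le T\ell^T(\om).
\]
Thus $\ell^T(\om)=0$ implies $C_T(\om)=0$, and Theorem \ref{th2} completes (b). The same inequality gives $\sup_{\|y\|_*=1}|\cE(y)|\ge T(\eps-\ell^T(\om))$, so (c) follows from Theorem \ref{th1}.
\end{proof}

\appendix

\section{An inequality for the chords of a cube}

The choice of Hölder exponents below is borrowed from Ball's work on sections of the cube \cite{Ball}.

\begin{lemma}\label{cube}
For every nonzero $v\in\R^p$,
\[
2\int_0^\infty\prod_{i=1}^p(1-u|v_i|)_+\,du\le\frac1{|v|}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $|v|=1$, and discard the zero coordinates. Hölder's inequality with exponents $1/v_i^2$ gives
\[
\int_0^\infty\prod_i(1-u|v_i|)_+\,du\le\prod_i\Big(\int_0^\infty(1-u|v_i|)_+^{1/v_i^2}\,du\Big)^{v_i^2}=\prod_i\Big(\frac{|v_i|}{1+v_i^2}\Big)^{v_i^2}\le\frac12 .\qedhere
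\]
\end{proof}

\end{document}
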